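# Convergence of a Riccati augmented Lagrangian method for frequency domain inequalities and structured $H_\infty$ synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex programs constrained by a frequency domain inequality which has stable dynamics and is strict at infinite frequency. We introduce an augmented Lagrangian built from a discounted Riccati equation. It is smooth, has no Lyapunov decision variables, and does not use the peak frequencies. We prove local linear convergence under nondegeneracy of the peaks, strict complementarity, linear independence and quadratic growth. The penalty parameter must be small enough, but stays bounded away from 0. Several peaks and multiple eigenvalues are allowed. For structured $H_\infty$ synthesis on a compact level set where the norm exceeds the feedthrough gain, all cluster points are Karush–Kuhn–Tucker points, again for small penalty parameters. If moreover the parametrization is rational, then for almost every state weight and linear cost term the whole sequence converges linearly, with an eventually constant penalty parameter.

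*Keywords:* Frequency domain inequality; Structured $H_\infty$ synthesis; Augmented Lagrangian; Riccati equation; Linear convergence

## 1. Introduction

This paper is about programs of the form

$$\begin{aligned}&\text{minimize} && f(x),\quad x\in\mathcal O\\ &\text{subject to} && G(x,\omega)\preceq0\quad\text{for all }\omega\in\mathbb R,\end{aligned}\tag{1}$$

where $\mathcal O\subset\mathbb R^n$ is open and

$$G=N^*QN+N^*S+S^\top N-R,\qquad N=(i\omega I-A)^{-1}B.\tag{2}$$

Throughout, $f$ and the matrices $A\in\mathbb R^{m\times m}$, $B,S\in\mathbb R^{m\times q}$, $Q\in\mathbb S^m$, $R\in\mathbb S^q$ are $C^2$ functions of $x$, with $A(x)$ Hurwitz and $R(x)\succ0$.

The main instance is structured $H_\infty$ synthesis, where $x$ consists of the controller parameters and the performance level. An ordinary matrix inequality $G_0(x)\preceq0$ is the special case $A=-I$, $B=R=I$, $S=0$, $Q=I+G_0$, for which $G=(G_0-\omega^2I)/(1+\omega^2)$.

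Controller design was a principal motive for the spectral penalty methods developed from [2] and implemented in [3]. Noll [1] proved that they converge linearly without the penalty parameter tending to 0. The quadratic augmented Lagrangian is analyzed in [4,5]. To apply these results to (1), one replaces the constraint by $\mathcal R(x,X)\preceq0$, or its Schur complement form, where $X\in\mathbb S^m$ is a new unknown and

$$\mathcal R(x,X)=A^\top X+XA+Q+(XB+S)R^{-1}(XB+S)^\top.\tag{3}$$

This adds $m(m+1)/2$ variables. It also destroys the second-order hypothesis of [1,4,5] at every regular solution once $m>2n$. Penalizing each frequency separately does not help, since a regular minimum can then be a saddle point for every penalty parameter. Both facts are proved in section 12.

Our starting point is that the penalty analyzed in [1], $p[(I-p^{-1}G_0)^{-1}-I]$, is a resolvent. We take the resolvent of the nonlinear map $\mathcal R(x,\cdot)$ instead. Put

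$$L_X=R^{-1}(XB+S)^\top,\qquad A_X=A+BL_X,\qquad M=BR^{-1}B^\top.$$

Our multiplier estimate is a pair $z=(X,U)$ of symmetric matrices with $U\succ0$. For $p>0$, let $X^+$ be the solution of

$$\mathcal R(x,X^+)=p(X^+-X),\qquad A_{X^+}-\tfrac p2I\ \text{ Hurwitz}.\tag{4}$$

On the open set of those $x$ for which $X^+$ exists, define

$$F(x,z,p)=f(x)+p\,U\bullet(X^+-X).\tag{5}$$

The gradient of $F$ is obtained from the Lyapunov equation

$$A_{X^+}U^++U^+A_{X^+}^\top=p(U^+-U).\tag{6}$$

We write $z^+=(X^+,U^+)$ and call $x$ *acceptable* if

$$\|F_x(x,z,p)\|\le p\,\|z^+-z\|.\tag{7}$$

In particular, critical points of $F$ are acceptable.

**Riccati Augmented Lagrangian Algorithm.** Fix $\gamma,\tau\in(0,1)$.

1. Choose $X_1\in\mathbb S^m$, $U_1\succ0$ and $p_1>0$. Put $\sigma_0=\infty$ and $k=1$.
2. Minimize $F(\cdot,z_k,p_k)$ until an acceptable point $x_{k+1}$ is found.
3. Let $z_{k+1}$ be the pair $z^+$ at $x_{k+1}$, and put $\sigma_k=\|z_{k+1}-z_k\|$.
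4. Put $p_{k+1}=p_k$ if $\sigma_k\le\tau\sigma_{k-1}$, and $p_{k+1}=\gamma p_k$ otherwise.
5. Replace $k$ by $k+1$ and return to step 2.

One evaluation of $F$ and $F_x$ costs one Riccati equation and one Lyapunov equation, and their solutions are the new multipliers. The parameter $p$ is a discount rate. Indeed, $X^+$ is the value matrix of a discounted worst-case control problem, and $U^+$ is the discounted state covariance of that problem for initial covariance $U$.

We prove three theorems.

- Theorem 1 gives local linear convergence with ratio $O(p)$, under the analogues for (1) of the hypotheses in [1]. The initial multiplier may be far from optimal if $p_1$ is small enough.
- Theorem 2 gives global convergence for $H_\infty$ synthesis, for small $p_1$, on a compact region where the norm exceeds the feedthrough gain. The convergence is linear if the critical points are regular and have distinct values.
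- Theorem 3 shows that this last condition is generic for rational data.

The established methods for structured $H_\infty$ synthesis are nonsmooth [6,7]. Recent guarantees for nonsmooth policy search appear in [9–11], and [12] obtains a nearly linear local rate for a general class of nonsmooth functions. Fast local convergence is achieved in [8] by following the peaks as smooth functions of the controller, which relies on simple singular values. Riccati solutions serve as smooth costs at a fixed suboptimal level in [13,14], and as ingredients of barriers for convex problems in [15,16], where the barrier weight must vanish. We know of no earlier method for (1) that reaches the exact solution at a linear rate through smooth subproblems in $x$ alone, with fixed smoothing and without following peaks.

Several of our tools are borrowed. Step 4 is the rule of [1], and (7) is a relative error test in the spirit of [18]. The scaling in section 7 is that of Bertsekas [17]. The Riccati equation plays the role that squared slack variables play in [19]. For fixed $x$, (4) is an implicit Euler step for the Riccati differential equation, and the term $pX$ resembles reward shaping [20]. Section 11 follows the approach to genericity of [21,22].

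Sections 2–5 contain the optimality conditions and the derivatives of $F$. The theorems are stated in section 6 and proved in sections 7–11. Section 12 compares the method with the two alternatives mentioned above.

*Notation.* We write $X\bullet Y=\operatorname{Tr}(XY)$. Norms are Euclidean or Frobenius, except for the spectral norm $\|\cdot\|_2$. The symbol $^\star$ denotes the adjoint of a linear map. Real subspaces are complexified when eigenvectors are discussed.

## 2. The Riccati equation

Lemmas 1–3 apply to any data $(A,B,Q,S,R)$ with $A$ Hurwitz and $R\succ0$, and we often omit $x$. Expanding (3) gives

$$\mathcal R(X+H)=\mathcal R(X)+A_X^\top H+HA_X+HMH.\tag{8}$$

From $AN=i\omega N-B$ we obtain, for every $X\in\mathbb S^m$,

$$G(\omega)=N^*\mathcal R(X)N-V^*RV,\qquad V=I-L_XN.\tag{9}$$

We use the strict Kalman–Yakubovich–Popov lemma in the following form [23, chapter 13]: *$G(\omega)\prec0$ for all $\omega$ if and only if $\mathcal R(X)=0$ has a symmetric solution with $A_X$ Hurwitz.*

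Call $X$ *semistabilizing* if the spectrum of $A_X$ lies in the closed left half-plane. The next lemma is classical, see [24]. We include a proof because we need it without controllability.

**LEMMA 1.** *The following are equivalent:*

- *$G(\omega)\preceq0$ for all $\omega$;*
- *$\mathcal R(X)\preceq0$ for some $X\in\mathbb S^m$;*
- *$\mathcal R(X)=0$ has a semistabilizing solution $\hat X\in\mathbb S^m$.*

*The solution $\hat X$ is unique, and is continuous on the set of feasible data.*

*Proof.* 1) Let $X_j$ be semistabilizing solutions for a convergent sequence of data. We show that a subsequence converges. The graph $\{(u,X_ju)\}$ is invariant under the corresponding Hamiltonian matrix

$$\mathcal H=\begin{bmatrix}A_0&M\\-\mathcal R(0)&-A_0^\top\end{bmatrix},$$

which acts on it as $A_{X_j}$. Along a subsequence the graphs converge to an $m$-dimensional subspace $\mathcal V$. It is invariant under the limiting $\mathcal H$, with spectrum in the closed left half-plane. Moreover $u^\top v'=v^\top u'$ for all $(u,v),(u',v')\in\mathcal V$.

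Let $(0,v)\in\mathcal V$. Applying the last identity to $(0,v)$ and $\mathcal H(0,v)$ gives $v^\top Mv=0$. Hence $B^\top v=0$ and $\mathcal H(0,v)=(0,-A^\top v)$. Such vectors therefore form an invariant subspace with spectrum in the open right half-plane, which must be trivial. So $\mathcal V$ is a graph, and the subsequence converges to a semistabilizing solution.

2) If $G\preceq0$, replace $R$ by $R+\epsilon I$, apply the strict lemma, and let $\epsilon\to0$ using 1). This produces $\hat X$. Conversely, $\mathcal R(X)\preceq0$ implies $G\preceq0$ by (9).

3) Let $X$ and $X+E$ be semistabilizing solutions with $E\ne0$. By (8),

$$A_X^\top E+EA_{X+E}=A_X^\top E+EA_X+EME=0.$$

Thus $\ker E$ is invariant under $A_{X+E}$, and the map induced on the quotient is similar to the restriction of $-A_X^\top$ to the range of $E$. Both spectra must then be imaginary. Choose $\eta=E\xi\ne0$ with $A_X^\top\eta=i\omega\eta$. Testing the equation with $\xi$ gives $\eta^*M\eta=0$. Hence $B^\top\eta=0$ and $A^\top\eta=i\omega\eta$, which is impossible. This proves uniqueness, and continuity follows from 1). ∎

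## 3. First-order optimality condition

Let $x$ be feasible. A frequency $\omega$ is *active* if $G(x,\omega)$ is singular. Lemma 2 will show that at most $m$ frequencies are active. An active frequency is *nondegenerate* if

$$\|G(x,\omega')^{-1}\|=O(|\omega'-\omega|^{-2})\qquad(\omega'\to\omega).$$

For a simple eigenvalue, this means that the peak has nonzero second derivative.

Let $\mathcal Y$ be the real vector space of families $Y=(Y_\omega)$ of Hermitian matrices, indexed by the active frequencies, such that $G(x,\omega)Y_\omega=0$ and $Y_{-\omega}$ is the complex conjugate of $Y_\omega$. Put

$$(\Lambda Y)_j=\sum_\omega\operatorname{Tr}\Big(Y_\omega\frac{\partial G(x,\omega)}{\partial x_j}\Big),\qquad U(Y)=\sum_\omega N(\omega)Y_\omega N(\omega)^*\in\mathbb S^m.$$

We call $x$ a *KKT point* if some $Y\in\mathcal Y$ satisfies

$$f'(x)+\Lambda Y=0,\qquad Y_\omega\succeq0\ \text{ for all active }\omega.\tag{10}$$

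In the state space, multipliers correspond to solutions of

$$A_XU+UA_X^\top=0.\tag{11}$$

*If $U\succeq0$ solves (11), its range is spanned by eigenvectors of $A_X$ with imaginary eigenvalues.* To see this, write $U=EE^\top$ with $E$ injective. Then (11) gives $A_XE=EZ$ for some $Z$, and $Z+Z^\top=0$.

It follows that $\ker U$ is invariant under $A_X^\top$. We call such a pair $(X,U)$ *strict* if $A_X^\top$ is Hurwitz on $\ker U$.

**LEMMA 2.** *Let $\mathcal R(x,X)=0$.*

1. *$N(\omega)$ maps $\ker G(x,\omega)$ bijectively onto $\ker(i\omega I-A_X)$. An active $\omega$ is nondegenerate if and only if the eigenvalue $i\omega$ is semisimple.*
2. *The map $Y\mapsto U(Y)$ is injective, its values solve (11), and $\mathcal R_x(x,X)^\star U(Y)=\Lambda Y$.*
3. *Every solution $U\succeq0$ of (11) equals $U(Y)$ for a positive semidefinite family $Y$. If $X=\hat X$ and all active frequencies are nondegenerate, every symmetric solution has the form $U(Y)$.*
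4. *Let $X=\hat X$ and let $Y$ be positive semidefinite. Then $(X,U(Y))$ is strict if and only if every active $\omega$ is nondegenerate and $\operatorname{range}Y_\omega=\ker G(x,\omega)$.*

*Proof.* 1) By (9), $G=-V^*RV$, so $\ker G=\ker V$. The maps $w\mapsto Nw$ and $\xi\mapsto L_X\xi$ are mutually inverse between $\ker V$ and $\ker(i\omega I-A_X)$. At inactive frequencies,

$$V^{-1}=I+L_X(i\omega I-A_X)^{-1}B,\qquad (i\omega I-A_X)^{-1}=(I+NV^{-1}L_X)(i\omega I-A)^{-1}.$$

So $V^{-1}$ and the resolvent of $A_X$ have poles of equal order on the axis. The claim follows because $\|G^{-1}\|$ is comparable to $\|V^{-1}\|^2$.

2) Collect bases of the imaginary eigenspaces of $A_X$ in an injective matrix $\Xi$, grouped by frequency. By 1), $Y\mapsto U(Y)$ is a bijection onto the real matrices $\Xi W\Xi^*$ with $W$ Hermitian and block diagonal. It preserves positive semidefiniteness in both directions. A matrix $\Xi W\Xi^*$ solves (11) exactly when $W$ is block diagonal.

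For the last identity, differentiate (9) in $x$ with $X$ fixed and take the trace against $Y_\omega$. Since $\mathcal R=0$ and $VY_\omega=0$, only the term $N^*\mathcal R_xN$ contributes.

3) It suffices to show $\operatorname{range}U\subset\operatorname{range}\Xi$. For $U\succeq0$ this was seen above. In the second case $e^{sA_X}$ is bounded for $s\ge0$, and $U=e^{sA_X}Ue^{sA_X^\top}$. Apply the stable spectral projector of $A_X$ and let $s\to\infty$.

4) The spectrum of $A_X^\top$ on $\ker U$ is that of $A_X$ modulo $\operatorname{range}U$. Strictness therefore means that $\operatorname{range}U(Y)=\bigoplus_\omega N(\omega)\operatorname{range}Y_\omega$ contains all generalized eigenvectors for imaginary eigenvalues. Now use 1). ∎

Consider the *lifted program*, which minimizes $f(x)$ subject to the equation $\mathcal R(x,X)=0$. Its Lagrangian is $\mathcal L(x,X,U)=f(x)+U\bullet\mathcal R(x,X)$, with gradient

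$$\Gamma(x,X,U)=\big(f'(x)+\mathcal R_x^\star U,\ \ A_XU+UA_X^\top,\ \ \mathcal R(x,X)\big).\tag{12}$$

By Lemmas 1 and 2, if $\Gamma(x,X,U)=0$ and $U\succeq0$, then $x$ is a KKT point. Conversely, a KKT point gives the zero $\zeta=(x,\hat X,U(Y))$ of $\Gamma$, which we call a *KKT triple*. The triple and the point are *regular* if $\Gamma'(\zeta)$ is invertible.

## 4. Second-order condition and constraint qualification

Let $\bar x$ be a KKT point with multiplier $\bar Y$ and triple $\bar\zeta=(\bar x,\bar z)$, where $\bar z=(\bar X,\bar U)$. Our hypotheses are:

- $(H_1)$ Every active $\omega$ is nondegenerate, and $\operatorname{range}\bar Y_\omega=\ker G(\bar x,\omega)$.
- $(H_2)$ There is $c>0$ with $f(x)\ge f(\bar x)+c\|x-\bar x\|^2$ for all feasible $x$ near $\bar x$.
- $(H_3)$ $\Lambda$ is injective on $\mathcal Y$.

For an ordinary matrix inequality these are the three hypotheses of [1], since under $(H_3)$ quadratic growth is then equivalent to the no-gap second-order condition [25].

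Below, $\mathcal R'$ and $\mathcal L''$ denote derivatives with respect to $(x,X)$. We will see that the no-gap condition for (1) is

$$\mathcal L''(\bar\zeta)[(h,H)]^2>0\quad\text{for all nonzero }(h,H)\in\ker\mathcal R'(\bar x,\bar X).\tag{13}$$

**LEMMA 3.** *Let $U\succeq0$ solve (11), and let $H\in\mathbb S^m$ satisfy $U\bullet HMH=0$.*

1. *If $(A_X^\top H+HA_X)U=0$, then $HU=0$.*
2. *If $A_X^\top H+HA_X=0$ and $(X,U)$ is strict, then $H=0$.*

*Proof.* The assumption gives $B^\top HU=0$. Let $\xi\in\operatorname{range}U$ satisfy $A_X\xi=i\omega\xi$. Then $A^\top H\xi=A_X^\top H\xi=-i\omega H\xi$, so $H\xi=0$ because $A$ is Hurwitz. Such vectors span the range of $U$, which proves 1.

For 2, let $\Pi$ be the orthogonal projector onto $\ker U$. By 1, $H=\Pi H\Pi$. Hence $H=e^{sA_X^\top}\Pi H\Pi e^{sA_X}\to0$ as $s\to\infty$. ∎

**LEMMA 4.**

1. *A regular KKT triple satisfies $(H_1)$ and $(H_3)$.*
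2. *Under $(H_1)$ and $(H_3)$, the map $\mathcal R'(\bar x,\bar X)$ is onto, and $(H_2)$ is equivalent to (13).*
3. *Hypotheses $(H_1)$–$(H_3)$ imply regularity.*

*Proof.* 1) If $(H_1)$ fails, Lemma 2 gives an eigenvector $\eta\in\ker\bar U$ of $A_{\bar X}^\top$ with imaginary eigenvalue. Then $H=\operatorname{Re}(\eta\eta^*)\ne0$ satisfies $H\bar U=0$ and $A_{\bar X}^\top H+HA_{\bar X}=0$. Hence $(0,H,0)\in\ker\Gamma'(\bar\zeta)$. If $\Lambda Y=0$ with $Y\ne0$, then $(0,0,U(Y))$ is a nonzero element of that kernel.

2) Suppose $\mathcal R'^\star U=0$. Then $U$ solves (11), so $U=U(Y)$ with $\Lambda Y=0$, and $U=0$. Thus $\mathcal R'$ is onto, and $\{\mathcal R=0\}$ is a $C^2$ manifold near $(\bar x,\bar X)$.

Assume $(H_2)$. Take a curve in this manifold with velocity $(h,H)\ne0$. Its points $x(s)$ are feasible by Lemma 1, and

$$f(x(s))=\mathcal L(x(s),X(s),\bar U)=f(\bar x)+\tfrac12s^2\mathcal L''[(h,H)]^2+o(s^2).$$

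Hence $\mathcal L''[(h,H)]^2\ge2c\|h\|^2$. If $h=0$, then $A_{\bar X}^\top H+HA_{\bar X}=0$, and $\mathcal L''[(0,H)]^2=2\bar U\bullet HMH>0$ by Lemma 3. This proves (13).

Conversely, (13) gives quadratic growth for the lifted program. By Lemma 1, a feasible $x$ near $\bar x$ lifts to a point $(x,\hat X)$ near $(\bar x,\bar X)$. So $(H_2)$ holds.

3) The KKT matrix of an equality constrained program is invertible exactly when the constraint derivative is onto and the Hessian is nondegenerate on its kernel. ∎

## 5. The Riccati penalty

Equation (4) asks for the stabilizing solution for the *shifted data*

$$(A-\tfrac p2I,\ B,\ Q+pX,\ S,\ R).$$

It is therefore solvable exactly when these data satisfy the strict frequency domain inequality, and the solution is unique. The Lyapunov operator of $A_{X^+}-\frac p2I$ is invertible, so the domain is open and $X^+$ is a $C^2$ function of $(x,X)$. From (6),

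$$U^+=p\int_0^\infty e^{-ps}e^{sA_{X^+}}Ue^{sA_{X^+}^\top}\,ds\succ0.$$

Fix a point $x$ of the domain and freeze $U^+$ at its value there. By (4), for all $y$ in the domain,

$$F(y,z,p)=\mathcal L(y,X^+(y),U^+)-p(U^+-U)\bullet(X^+(y)-X).$$

At $y=x$, the partial derivative of the right side with respect to $X^+$ vanishes by (6). With $\zeta^+=(x,z^+)$, the chain rule gives

$$\Gamma(\zeta^+)=\big(F_x,\ p(U^+-U),\ p(X^+-X)\big)\tag{14}$$

and

$$h^\top F_{xx}h=\mathcal L''(\zeta^+)[(h,H)]^2,\quad\text{where }\ \mathcal R'(x,X^+)(h,H)=pH.\tag{15}$$

The last equation determines $H$ uniquely from $h$. At an acceptable point, (14) yields

$$\|\Gamma(\zeta^+)\|\le2p\,\|z^+-z\|.\tag{16}$$

## 6. Main theorems

**THEOREM 1.** *Let $\bar x$ be a KKT point of (1) satisfying $(H_1)$–$(H_3)$. There are a neighborhood $\mathcal U$ of $\bar x$ and constants $\delta,K,\mu>0$, with $K\delta\le\frac12$, such that the following holds whenever $U\succ0$, $0<p\le\delta$ and $p\|z-\bar z\|\le\delta$.*

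1. *$F(\cdot,z,p)$ has exactly one critical point in $\mathcal U$. This point minimizes $F$ on the part of its domain in $\mathcal U$, and $F_{xx}\succeq\mu I$ there.*
2. *Every acceptable $x\in\mathcal U$ satisfies*
$$\|(x,z^+)-(\bar x,\bar z)\|\le Kp\,\|z-\bar z\|.\tag{17}$$
3. *The algorithm started at $(z_1,p_1)=(z,p)$, with the $x_{k+1}$ chosen in $\mathcal U$, is well defined. The sequence $z_k$ converges Q-linearly to $\bar z$, the sequence $x_k$ converges R-linearly to $\bar x$, and $p_k$ is eventually constant.*

We turn to $H_\infty$ synthesis. Let the closed loop $(A,B,C,D)$ be a $C^2$ function of a controller parameter $\kappa$, in an open set $\mathcal K\subset\mathbb R^d$ on which $A$ is Hurwitz. Put $T=CN+D$. For $a\in\mathbb R^d$ and $\Delta\in\mathbb S^m$ we minimize

$$J(\kappa)=\nu(\kappa)+a^\top\kappa,\qquad\nu(\kappa)=\sup_\omega\lambda_{\max}(T^*T+N^*\Delta N).\tag{18}$$

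For $a=0$ and $\Delta=0$ this is $\|T(\kappa)\|_\infty^2$. A weight $\Delta\succeq0$ amounts to an additional performance output. Where $\nu>\|D\|_2^2$, problem (18) is program (1) with

$$x=(\kappa,t),\quad f=t+a^\top\kappa,\quad Q=C^\top C+\Delta,\quad S=C^\top D,\quad R=tI-D^\top D$$

and $\mathcal O=\{(\kappa,t):\kappa\in\mathcal K,\ t>\|D(\kappa)\|_2^2\}$. For an initial controller $\kappa_1$ we assume:

- $(H_4)$ $\kappa_1$ lies in a bounded open set $\Omega$ with $\overline\Omega\subset\mathcal K$, such that $J(\kappa_1)<\min_{\partial\Omega}J$ and $\nu>\|D\|_2^2$ on $\overline\Omega$.

Put $J_k(\kappa)=\min_tF((\kappa,t),z_k,p_k)$, with minimizer $t_k(\kappa)$. Step 2 takes the following form.

> 2′. Find $\kappa_{k+1}\in\Omega$ with $J_k(\kappa_{k+1})\le J_k(\kappa_k)$ such that $x_{k+1}=(\kappa_{k+1},t_k(\kappa_{k+1}))$ is acceptable.

**THEOREM 2.** *Assume $(H_4)$, and let $X_1\in\mathbb S^m$ and $U_1\succ0$ be arbitrary. There is $\bar p>0$ such that the following holds for every $p_1\in(0,\bar p]$.*

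1. *Each $J_k$ is of class $C^2$ on $\Omega$, the set $\{\kappa\in\Omega:J_k(\kappa)\le J_k(\kappa_1)\}$ is compact, and step 2′ can be carried out. The sequence $(x_k,z_k)$ is bounded, and every cluster point of $x_k$ is a KKT point.*
2. *Suppose the KKT points with $\kappa\in\overline\Omega$ are regular and have distinct values of $J$. Then $(x_k,z_k)$ converges to a KKT triple. From some index on, $p_k$ is constant and (17) holds with $Kp_k\le\frac12$.*
3. *If in addition $J_k''(\kappa_{k+1})\succeq0$ for infinitely many $k$, the limit is a strict local minimum satisfying $(H_1)$–$(H_3)$.*

Step 2′ does not require global minimization. Any critical point in $\Omega$ reached by descent from the better of $\kappa_k$ and $\kappa_1$ will do.

**THEOREM 3.** *Let $\mathcal O$ be semialgebraic and let the data of (1) be rational in $x$. Replace $f$ by $f+b^\top x$ and $Q$ by $Q+\Delta$. For almost all $(b,\Delta)\in\mathbb R^n\times\mathbb S^m$, the KKT points are regular and have distinct objective values, and those which are local minima satisfy $(H_1)$–$(H_3)$.*

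*If $\mathcal K$ is semialgebraic and the closed loop is rational in $\kappa$, the same holds for (18) for almost all $(a,\Delta)$.*

*Remark.* The thresholds $\delta$ and $\bar p$ depend on the problem and are not explicit. The assumption $R\succ0$ excludes a peak at infinite frequency, and hence all-pass optima. Regularity excludes redundant controller parameters. We make no claim of global optimality.

## 7. Application of the implicit function theorem

**LEMMA 5.** *Let $\bar\zeta$ be a regular KKT triple. There are a neighborhood of $\bar\zeta$ and a constant $K$ such that (17) holds whenever $p\le1/K$, $x$ is acceptable, and $\zeta^+=(x,z^+)$ lies in that neighborhood.*

*Proof.* Near $\bar\zeta$ we have $\|\zeta-\bar\zeta\|\le K_0\|\Gamma(\zeta)\|$ for some $K_0$. By (16),

$$\|\zeta^+-\bar\zeta\|\le2K_0p\,\big(\|\zeta^+-\bar\zeta\|+\|z-\bar z\|\big).$$

Take $K=4K_0$. ∎

*Proof of Theorem 1, items 1 and 2.* 1) Put $v=(v_X,v_U)=p(z-\bar z)$. In view of (14), we consider the following system for $\zeta'=(x',X',U')$:

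$$\Gamma(\zeta')=\big(0,\ p(U'-\bar U)-v_U,\ p(X'-\bar X)-v_X\big).\tag{19}$$

It is of class $C^1$ in $(\zeta',p,v)$, also at $p=0$. For $(p,v)=0$ it has the solution $\bar\zeta$, which is regular by Lemma 4. So for every sufficiently small product $\mathcal N=\mathcal N_1\times\mathcal N_2$ of balls about $(\bar x,\bar X)$ and $\bar U$, and all sufficiently small $(p,v)$, system (19) has exactly one solution $\zeta'$ in $\mathcal N$. This solution tends to $\bar\zeta$ as $(p,v)\to0$.

2) We show that $X'$ is the branch required in (4). If $\mathcal N$ is small, then at every point of $\mathcal N$,

$$A_{X'}^\top\eta=\lambda\eta,\quad\|\eta\|=1,\quad\operatorname{Re}\lambda\ge0\quad\Longrightarrow\quad\eta^*U'\eta>0.\tag{20}$$

Otherwise a limit would give an eigenvector of $A_{\bar X}^\top$ in $\ker\bar U$ with $\operatorname{Re}\lambda\ge0$, contrary to strictness.

Now test the second equation of (19) with such an $\eta$. This gives

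$$(2\operatorname{Re}\lambda-p)\,\eta^*U'\eta=-p\,\eta^*U\eta<0,$$

so $\operatorname{Re}\lambda<p/2$ by (20). Hence $A_{X'}-\frac p2I$ is Hurwitz. It follows that $x'$ lies in the domain of $F$, that $(X',U')=z^+$, and that $F_x(x',z,p)=0$.

3) By (13) and Finsler's lemma, there are $\theta,\mu>0$ with $\mathcal L''+\theta\mathcal R'^\star\mathcal R'\succeq2\mu I$ at $\bar\zeta$. Define

$$\Psi(y,E)=\mathcal L(y,E,U')-p(U'-U)\bullet(E-X)+\tfrac\theta2\|\mathcal R(y,E)-p(E-X)\|^2.$$

Since $p(E-X)=p(E-\bar X)-v_X$, continuity gives $\Psi''\succeq\mu I$ on $\mathcal N_1$ if $\mathcal N$ and $(p,v)$ are small. By (19), $(x',X')$ is a critical point of $\Psi$. Also $\Psi(y,X^+(y))=F(y,z,p)$. Therefore

$$F(y,z,p)\ge F(x',z,p)+\tfrac\mu2\|y-x'\|^2\quad\text{whenever }(y,X^+(y))\in\mathcal N_1.\tag{21}$$

We now fix $\mathcal N$ so that all of the above and Lemma 5 apply.

4) Let $y\to\bar x$ and $(p,v)\to0$, with $y$ in the domain of $F$. The shifted data tend to the data at $\bar x$, so $X^+(y)\to\bar X$ by Lemma 1.

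Suppose in addition that $y$ is acceptable. The first two components of $\Gamma(y,X^+,U^+)-\Gamma(y,X^+,\bar U)$ equal $\mathcal R'(y,X^+)^\star(U^+-\bar U)$. The map $\mathcal R'^\star$ is uniformly injective near $(\bar x,\bar X)$, and $\Gamma(y,X^+,\bar U)\to0$. Thus (16) gives, for some $c_1>0$,

$$c_1\|U^+-\bar U\|\le2p\|z^+-z\|+o(1)\le2p\|U^+-\bar U\|+o(1).$$

Hence $U^+\to\bar U$.

We can therefore choose $\mathcal U$ and $\delta$ such that $(y,X^+)\in\mathcal N_1$ for every $y\in\mathcal U$ in the domain, and $(y,z^+)\in\mathcal N$ for every acceptable $y\in\mathcal U$. Decrease $\delta$ until $x'\in\mathcal U$ and $K\delta\le\frac12$.

Item 2 now follows from Lemma 5. A critical point in $\mathcal U$ gives a solution of (19) in $\mathcal N$, so it equals $x'$. The rest of item 1 follows from (21). ∎

## 8. Progress measure and cost

*Proof of Theorem 1, item 3.* Put $e_k=\|z_k-\bar z\|$. By induction, $U_k\succ0$, $p_ke_k\le\delta$ and

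$$\|(x_{k+1},z_{k+1})-\bar\zeta\|\le Kp_ke_k\le\tfrac12e_k.$$

This gives the rates. It also gives $\sigma_k\le\frac32e_k$ and $\sigma_{k-1}\ge\frac12e_{k-1}$, whence

$$\sigma_k\le3Kp_{k-1}\sigma_{k-1}.\tag{22}$$

The test in step 4 is passed whenever $3Kp_{k-1}\le\tau$. So $p_k$ is reduced only finitely often. ∎

With $p$ fixed, the linear rate extends to the total work.

**COROLLARY.** *In Theorem 1, keep $p\le\delta$ fixed, and let $(x_1,z_1)$ be close enough to $\bar\zeta$, with $U_1\succ0$. Carry out step 2 by gradient steps from $x_k$ with a sufficiently small constant step size. Then a point within $\epsilon$ of $\bar x$ is reached after solving $O(\log(1/\epsilon))$ Riccati and Lyapunov equations.*

*Proof.* At $(\bar x,\bar z)$, equation (4) has the solution $\bar X$, so $F$ is jointly $C^2$ nearby. Letting $z\to\bar z$ in Theorem 1 gives $F_{xx}(\bar x,\bar z,p)\succeq\mu I$. Near $\bar\zeta$, the function $F$ is therefore uniformly strongly convex in $x$, and $F_x$ and $z^+$ are Lipschitz in $x$. Each gradient step reduces the distance to the exact minimizer $x_k^\circ$ by a fixed factor.

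At $x_k^\circ$ we have $F_x=0$ and $\|z^+-z_k\|\ge e_k/2$. So there is $c_2>0$ such that every point within $c_2e_k$ of $x_k^\circ$ is acceptable. Moreover $\|x_k-x_k^\circ\|\le e_{k-1}$, where $e_0=1$. Sweep $k$ thus takes $O(1+\log(e_{k-1}/e_k))$ steps.

Summing over the sweeps with $e_k>\epsilon$ gives $O(\log(1/\epsilon))$. In the next sweep, $x_k^\circ$ and all acceptable points are within $\epsilon/2$ of $\bar x$, so $O(\log(1/\epsilon))$ further steps suffice. ∎

## 9. Elimination of the performance level

**LEMMA 6.** *Assume $(H_4)$. There is $\rho_0$ such that for each $\rho\ge\rho_0$ there are $\delta_1,K_1>0$ with the following property. Let $\|z\|\le\rho$, $U\succ0$, $0<p\le\delta_1$ and $\kappa\in\overline\Omega$. Then $t\mapsto F((\kappa,t),z,p)$ has a unique minimizer, and at this minimizer*

$$F_{tt}>0,\qquad\|z^+\|\le\rho_0,\qquad|t-\nu(\kappa)|+|F-J(\kappa)|\le K_1p.$$

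*Proof.* 1) Write $\tilde A=A-\frac p2I$. Let $\tilde\nu$ be the supremum in (18) with $\tilde A$ and $\Delta+pX$ in place of $A$ and $\Delta$. Then $|\tilde\nu-\nu|=O(p+p\|X\|)$, uniformly on $\overline\Omega$. Fix $\delta_0$ such that $\tilde\nu-\|D\|_2^2$ has a positive lower bound when $p\le\delta_0$ and $p\|z\|\le\delta_0$. We work in this range. The supremum $\tilde\nu$ is then attained at a finite frequency, and the domain of $F$ in $t$ is $(\tilde\nu,\infty)$.

2) Write $L=L_{X^+}$ and $\tilde A_+=\tilde A+BL$, and let a dot denote $d/dt$. We have $\mathcal R_t=-L^\top L$. Differentiating (4) gives, for $H=\dot X^+$,

$$\tilde A_+^\top H+H\tilde A_+=L^\top L,\qquad R\dot L=B^\top H-L,\qquad\tilde A_+^\top\dot H+\dot H\tilde A_+=-2\dot L^\top R\dot L.$$

Hence $H\preceq0$, and

$$F_t=1-U^+\bullet L^\top L,\qquad F_{tt}=2U^+\bullet\dot L^\top R\dot L\ge0.$$

Suppose $F_{tt}=0$. Then $B^\top H=L$, and the first equation becomes $\tilde A^\top H+H\tilde A=-L^\top L$. Thus $H\succeq0$, which forces $H=0$, $L=0$ and $F_t=1$. So $F_{tt}>0$ at every critical point.

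3) Since $X^+$ decreases in $t$, it is bounded above by its limit as $t\downarrow\tilde\nu$. By Lemma 1, that limit is the semistabilizing solution for the shifted data at $t=\tilde\nu$, and it is continuous in $(\kappa,p,pX)$.

Also $\tilde A^\top X^++X^+\tilde A+Q+pX\preceq0$. So $X^+$ is bounded below by the solution of the corresponding Lyapunov equation, which does not involve $t$. It follows that $X^+$ is bounded uniformly over our range and over all $t>\tilde\nu$.

4) Let $P\succ0$ solve $A^\top P+PA=-2I$. Pairing (6) with $P$ and using the Cauchy–Schwarz inequality gives

$$2\operatorname{Tr}U^+\le2\operatorname{Tr}(PBLU^+)+pP\bullet U\le\operatorname{Tr}U^++\|PB\|_2^2\,U^+\bullet L^\top L+pP\bullet U.$$

Therefore

$$\operatorname{Tr}U^+\le\|PB\|_2^2\,U^+\bullet L^\top L+pP\bullet U.\tag{23}$$

As $t\downarrow\tilde\nu$, the matrix $\tilde A_+$ tends to a matrix with an imaginary eigenvalue, by Lemma 2. For that matrix the equation $\tilde A_+U^++U^+\tilde A_+^\top=-pU$ has no solution, as one sees by testing with a left eigenvector. Hence $\|U^+\|\to\infty$, and $F_t\to-\infty$ by (23). As $t\to\infty$, we have $F\to\infty$ by 3). So a minimizer exists, and it is unique by 2).

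5) At the minimizer $U^+\bullet L^\top L=1$. Together with 3) and (23), this gives a bound $\|z^+\|\le\rho_0$ valid over our whole range.

Given $\rho$, put $\delta_1=\delta_0/\max(1,\rho)$. By 3), $F=t+a^\top\kappa+O(p)$ uniformly for $t>\tilde\nu$. Since $\tilde\nu=\nu+O(p)$, the last estimate follows. ∎

## 10. Global convergence

*Proof of Theorem 2.* 1) Apply Lemma 6 with $\rho=\max(\rho_0,\|z_1\|)$, and let $\bar p\le\delta_1$. By induction, $\|z_k\|\le\rho$ and $U_k\succ0$. The implicit function theorem shows that $t_k$ is $C^1$. Hence $J_k'(\kappa)=F_\kappa((\kappa,t_k(\kappa)),z_k,p_k)$ is $C^1$.

Choose $2K_1\bar p<\min_{\partial\Omega}J-J(\kappa_1)$. Then $J_k>J_k(\kappa_1)$ on $\partial\Omega$, so the level set is compact. A minimizer of $J_k$ on $\overline\Omega$ is interior and satisfies step 2′. For small $\bar p$, Lemma 6 also confines all $x_k$ to a fixed compact subset of $\mathcal O$.

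If $p_k$ is reduced infinitely often, then $p_k\to0$. Otherwise step 4 gives $\sigma_k\to0$. In both cases $p_k\sigma_k\to0$. By (16), every cluster point of $\zeta_k=(x_k,z_k)$ is a zero of $\Gamma$ with $U\succeq0$, and so yields a KKT point.

2) Let $\Sigma$ be the set of KKT triples with $\kappa\in\overline\Omega$. At such a triple, $\mathcal L_t=0$ reads $U\bullet L_X^\top L_X=1$. In particular some frequency is active, so $t=\nu(\kappa)$. By Lemma 1 and the argument for (23) with $p=0$, the set $\Sigma$ is compact. Regular zeros are isolated, so $\Sigma$ is finite. By $(H_3)$, each KKT point has just one triple.

For every $\epsilon>0$, all $\zeta_k$ with $k\ge2$ lie within $\epsilon$ of $\Sigma$, provided $\bar p$ is small enough. Indeed, these points lie in a fixed compact set and satisfy $\|\Gamma(\zeta_k)\|\le4\rho\bar p$ and $U_k\succ0$. The eigenvalues of $A_{X_k}$ have real part below $\bar p/2$. Any limit of such points as $\bar p\to0$ therefore belongs to $\Sigma$.

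Let $g>0$ be a lower bound for the gaps between the values of $J$ on $\Sigma$. Choose $\epsilon$ such that the $\epsilon$-balls about $\Sigma$ are disjoint, Lemma 5 applies in each with a common $K$, and $J$ differs in each by less than $g/4$ from its value at the center. Require also $2K_1\bar p<g/2$ and $K\bar p\le\frac12$.

Step 2′ and Lemma 6 give

$$J(\kappa_{k+1})\le J(\kappa_k)+2K_1\bar p<J(\kappa_k)+g/2.$$

So the iterates never pass to a ball whose center has a larger value. After finitely many changes they remain in one ball. There Lemma 5 gives (17) and convergence, and (22) shows that $p_k$ is eventually constant.

3) Suppose (13) fails at a point of $\Sigma$. By regularity, $\mathcal R'$ is onto and $\mathcal L''$ is nondegenerate on its kernel, so it has a negative direction there. The kernel of a surjective map varies continuously with the map. Hence, if $\epsilon$ and $\bar p$ were chosen small enough, (15) shows that $F_{xx}$ has a negative direction whenever $\zeta_{k+1}$ lies in the ball about that point.

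On the other hand, $J_k''$ is the Schur complement of $F_{tt}>0$ in $F_{xx}$. So $J_k''\succeq0$ implies $F_{xx}\succeq0$. The limit therefore satisfies (13), and Lemma 4 completes the proof. ∎

## 11. Generic regularity

The matrix $A_X$ does not depend on $f$ or $Q$. Let $\mathcal S$ be the set of all $(x,X,U)$ such that $X$ is semistabilizing and $U\succeq0$ solves (11). No Riccati equation is imposed here. Let $\mathcal S_0\subset\mathcal S$ be the subset on which $(X,U)$ is strict.

**LEMMA 7.** *The map $\mathcal L_X:(x,X,U)\mapsto A_XU+UA_X^\top$ is a submersion at each point of $\mathcal S_0$, and $\mathcal S_0$ is dense in $\mathcal S$.*

*Proof.* Let $H$ be orthogonal to the range of the derivative. Varying $U$ gives $A_X^\top H+HA_X=0$. Varying $X$ in the direction $H$ gives $U\bullet HMH=0$. So $H=0$ by Lemma 3.

Now fix $(x,X,U)\in\mathcal S$, and let $\Pi$ be the orthogonal projector onto $\ker U$. Replace $Q$ by $Q-\mathcal R(x,X)-\epsilon\Pi$, where $\epsilon>0$. Then $X$ solves the Riccati inequality for the new data. By Lemma 1 the new equation has a semistabilizing solution $X+E$, and $E\to0$ as $\epsilon\to0$. By (8),

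$$A_X^\top E+EA_X+EME=\epsilon\Pi.\tag{24}$$

Pairing with $U$ gives $U\bullet EME=0$, so $MEU=0$. Multiplying (24) by $U$ and applying Lemma 3 gives $EU=0$. Thus $(x,X+E,U)\in\mathcal S$, and $E=E\Pi$.

Suppose this point is not in $\mathcal S_0$. Then there is $\xi=\Pi\xi\ne0$ with $\Pi A_{X+E}\xi=i\omega\xi$. Rewrite (24) as

$$A_{X+E}^\top E+EA_{X+E}=EME+\epsilon\Pi$$

and test it with $\xi$. The left side gives $0$ and the right side gives at least $\epsilon\|\xi\|^2$, a contradiction. ∎

*Proof of Theorem 3.* 1) Put $r=n+m(m+1)/2$. The zeros of $\mathcal L_X$ at which this map is a submersion form a smooth manifold $\mathcal M$ of dimension $r$. It contains $\mathcal S_0$.

The sets $\mathcal S$ and $\mathcal S_0$ are semialgebraic. For a nonempty semialgebraic set $Z$ one has $\dim(\overline Z\setminus Z)<\dim Z$, and semialgebraic maps do not increase dimension [27, section 2.8]. Lemma 7 therefore gives $\dim(\mathcal S\setminus\mathcal S_0)<r$.

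Define $\Theta=-(\mathcal L_x,\mathcal R)$ from the unperturbed data. The KKT triples of the perturbed program are the points of $\mathcal S$ with $\Theta=(b,\Delta)$. Almost every $(b,\Delta)$ lies outside $\Theta(\mathcal S\setminus\mathcal S_0)$ and, by Sard's theorem, is a regular value of $\Theta|_{\mathcal M}$. For such a parameter, each KKT triple lies in $\mathcal M$, and $\Theta'$ is bijective on the tangent space there. This says that $\Gamma'$ is invertible.

2) Cover the regular points of $\Theta|_{\mathcal M}$ by countably many open sets on which this map has smooth inverses $(x^j,X^j,U^j)$. The objective value $\varphi_j=f(x^j)+b^\top x^j$ is a critical value of the perturbed Lagrangian, so $\partial\varphi_j/\partial b=x^j$. The parameters with $\varphi_j=\varphi_l$ and $x^j\ne x^l$ thus form a hypersurface. We discard these countably many null sets.

3) If a regular KKT point is a local minimum, then $(x,\hat X)$ is a local minimum of the lifted program. So $\mathcal L''$ is positive semidefinite and nondegenerate on $\ker\mathcal R'$. This is (13), and Lemma 4 gives $(H_1)$–$(H_3)$.

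4) For (18), apply the result with $f=0$ and $b=(a,a_0)$. The conclusions are unchanged when $b$ is multiplied by a positive number. By Fubini's theorem the exceptional set has a null section at some $a_0>0$, and hence at $a_0=1$. ∎

## 12. Example

We first show why the theory of [1,4,5] does not reach (1) through Lyapunov variables.

**PROPOSITION.** *Let $\bar x$ satisfy $(H_1)$ and $(H_3)$, and let $m>2n$. Then no point $(\bar x,X)$ is a strict local minimum of $f(x)$ subject to $\mathcal R(x,X)\preceq0$.*

*Proof.* Let $r_\omega=\dim\ker G(\bar x,\omega)$. By $(H_3)$,

$$\tfrac12r_0(r_0+1)+\sum_{\omega>0}r_\omega^2=\dim\mathcal Y\le n.$$

By Lemma 2, $A_{\bar X}$ has $\sum_\omega r_\omega\le2n<m$ imaginary eigenvalues, counted with multiplicity. So $A_{\bar X}^\top\eta=\lambda\eta$ for some $\eta\ne0$ with $\operatorname{Re}\lambda<0$. For $H=\operatorname{Re}(\eta\eta^*)\succeq0$ and small $s>0$,

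$$\mathcal R(\bar x,\bar X+sH)=2s(\operatorname{Re}\lambda)H+s^2HMH\preceq0.$$

The convex set $\{X:\mathcal R(\bar x,X)\preceq0\}$ thus has more than one point, and so has no isolated point. ∎

Next we compare (5) with a penalty applied at each frequency. Take $f(x)=x_2-\frac12x_1^2$, $S=0$, $R=1$ and

$$A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=\operatorname{diag}(-2x_1-x_2,\ 1+2x_1).$$

With $s=\omega^2-1$,

$$G(x,\omega)=\frac{-x_2+2x_1s-s^2}{s^2+\omega^2}.$$

Near $\bar x=0$ the feasible set is $x_2\ge x_1^2$. The active frequencies are $\pm1$, the multipliers are $\bar Y_{\pm1}=\frac12$, and $(H_1)$–$(H_3)$ hold.

For any penalty function $\phi$ with $\phi(0)=0$, the frequency-wise augmented Lagrangian at the exact multiplier is

$$f(x)+p\sum_{\omega=\pm1}\bar Y_\omega\,\phi\big(G(x,\omega)/p\big)=f(x)+p\,\phi(-x_2/p).$$

On the line $x_2=0$ it equals $-\frac12x_1^2$. So $\bar x$ is not a local minimum for any $p$. The missing curvature comes from the motion of the peak, the envelope effect of [26].

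For the Riccati penalty we find $\bar X=\bar U=I$. The equation for $H$ in (15) reads

$$pH_{11}=-2H_{12}-2h_1-h_2,\qquad pH_{12}=H_{11}-H_{22},\qquad pH_{22}=2H_{12}+2h_1.$$

The map $h\mapsto(H_{12},H_{22})$ is bijective, and

$$h^\top F_{xx}(\bar x,\bar z,p)\,h=2(H_{12}^2+H_{22}^2)-\big(\tfrac p2H_{22}-H_{12}\big)^2.$$

This form is positive definite exactly when $p<2$.
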